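# Finite Expected Control Effort in Structured Systems with Gaussian Weights: Graph Conditions and Minimum Cost Input-Output Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural methods select inputs and outputs so that poles can be placed for almost all parameter values, but they do not bound the effort this takes. We determine when the expected effort is finite if the free parameters are independent Gaussians. Effort means either the square root of the worst-case control energy, or the best closed-loop $H_2$ norm among state feedbacks that assign given nonzero stable poles. For every zero pattern, the expected effort is finite if and only if every state is reached by two disjoint paths from distinct inputs and every nonempty set of states has more in-neighbours than members. When all states have self-loops, the expected energy is finite if and only if every state is reached by three such paths. Consequently, with positive costs and complete feedback, every minimum cost selection for generic pole placement has infinite expected effort. We approximate the cheapest selection meeting either criterion within $1+\ln 2n$ for $n$ states, which is asymptotically optimal unless P = NP. We also bound the expected energy when every set of states has at least $\sigma\ge4$ more in-neighbours than members. For means and variances of size at most one, its logarithm is at most $1+n/\sigma$ times a logarithmic factor. For higher moments we locate the threshold only within a factor of two.

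## I. Introduction

Let $\bar A\in\{\star,0\}^{n\times n}$, $\bar B\in\{\star,0\}^{n\times m}$ and $\bar C\in\{\star,0\}^{p\times n}$ be zero patterns, and call the positions marked $\star$ *free*. Assigning real values to the free positions gives a system
$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t .$$
We allow every output to be fed back to every input. Poles can then be placed generically by a dynamic compensator exactly when the system is structurally controllable and observable [2], [3]. Moothedath, Chaporkar and Belur [1] approximated the cheapest set of inputs and outputs with this property within $O(\log n)$.

A generic guarantee excludes a null set of parameters, and the effort of control blows up near that set. Whether the effort remains finite on average is a further property of the pattern. This paper identifies that property.

**Definition 1.** In a *random realization*, the free entries are independent real Gaussians with arbitrary means and positive variances.

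**Definition 2.** Let $W=\sum_{k=0}^{n-1}A^kB(A^kB)^*$. Fix a real monic polynomial $\psi$ of degree $n$ whose roots satisfy $0<|z|<1$. The two *efforts* $G,H\in[0,\infty]$ are defined by
$$G(A,B)^2=\frac1{\lambda_{\min}(W)},\qquad 
H(A,B)^2=\inf_F\sum_{k\ge0}\Big(\|(A+BF)^k\|_{\rm F}^2+\|F(A+BF)^k\|_{\rm F}^2\Big).$$
The infimum is over real $F$ with $\det(sI-A-BF)=\psi(s)$, and $\inf\emptyset=\infty$.

Thus $G^2$ is the energy needed to reach the worst unit state in $n$ steps, and $H^2$ is the least quadratic cost of placing the poles at the roots of $\psi$. An observer-based compensator consists of a state feedback and an observer. We measure these separately, by $H(A,B)$ and $H(A^T,C^T)$.

Let $p_u(i),p_y(j)\ge0$ be the costs of input $i$ and output $j$. Let $p(\mathcal I,\mathcal J)$ be the total cost of a selection, and let $B_{\mathcal I}$ and $C_{\mathcal J}$ be the selected columns and rows. For $q>0$ put
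$$\mathcal K_q=\big\{(\mathcal I,\mathcal J):\ \mathbb E\big[H(A,B_{\mathcal I})^q+H(A^T,C_{\mathcal J}^T)^q\big]<\infty\big\}.$$

**Problem 1.** Given patterns with $\mathcal K_q\ne\emptyset$ and costs $p_u,p_y$, find a member of $\mathcal K_q$ of minimum cost $p^\star$.

Feasibility here is the convergence of an integral, so the first task is to express it in graph terms. The digraph $\mathcal D(\bar A,\bar B)$ has an edge from a state or input $j$ to a state $i$ whenever position $(i,j)$ of $[\bar A\ \bar B]$ is free. For a set $S$ of states, let $\mathcal N(S)$ be the set of states and inputs with an edge into $S$. Taking minima over nonempty $S$, define
$$\sigma=\min_S\big(|\mathcal N(S)|-|S|\big),\qquad \gamma=\min_S|\mathcal N(S)\setminus S|,\qquad \kappa=\min\{\gamma,\sigma+1\}.$$
By Menger's theorem, $\gamma\ge k$ means that each state is the end of $k$ otherwise disjoint paths from distinct inputs. Always $\sigma\le\gamma$. The system is *self-damped* if every diagonal position of $\bar A$ is free, and then $\sigma=\gamma=\kappa$.

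Lin's theorem [3] says that structural controllability is the condition $\kappa\ge1$. Our main result gives the meaning of the next values of $\kappa$.

**Theorem 1.** *Consider a random realization of any pattern $(\bar A,\bar B)$, and let $Z$ be $G$ or $H$.*

*i) If $\kappa\ge1$, then $\mathbb P(Z>t)\ge c\,t^{-\kappa}$ for some $c>0$ and all $t\ge1$, so $\mathbb EZ^\kappa=\infty$. If $\kappa\le0$, then $Z=\infty$ almost surely.*

*ii) If $\kappa\ge2$, then $\mathbb EZ^{(\sigma+1)/2}<\infty$.*

*In particular,*
$$\mathbb EZ<\infty\iff\kappa\ge2\quad\text{for every pattern,}$$
$$\mathbb EZ^2<\infty\iff\gamma\ge3\quad\text{for every self-damped pattern.}$$

The same method bounds the size of the expectation around an arbitrary bounded nominal system.

**Theorem 2.** *Let $\sigma\ge4$ and $d=n+m$. If the free entries have means in $[-1,1]$ and standard deviations in $[\eta,1]$, then*
$$\mathbb EG^2\le(d/\eta)^{M(1+n/\sigma)}$$
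*for an absolute constant $M$. If all means are $0$ and all standard deviations equal $\eta\le d^{-4}$, then $\mathbb EG^2\ge\frac12\eta^{-\lceil n/m\rceil}$.*

The exponent therefore has the right order when $\sigma$ is a constant fraction of $m$. Theorem 1 also settles the approximability of Problem 1 in the two cases that it characterizes.

**Theorem 3.** *Let $q=1$, or let $q=2$ and the system be self-damped. Algorithm 1 with $k=q+1$ returns, in polynomial time, a selection $(\mathcal I_a,\mathcal J_a)\in\mathcal K_q$ with*
$$p(\mathcal I_a,\mathcal J_a)\le(1+\ln2n)\,p^\star .$$
*In both cases, achieving the ratio $(1-\varepsilon)\ln n$ is NP-hard for every $\varepsilon>0$.*

Theorem 1 does not determine every moment. For $\kappa\ge2$ it places the critical order between $(\sigma+1)/2\ge\kappa/2$ and $\kappa$. For the second moment it decides all patterns except those with $\sigma=2$ and $\gamma\ge3$, none of which is self-damped.

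Section II collects the tools and reviews earlier work. Section III proves the analytic estimates. Section IV gives the algorithm and proves Theorems 1–3. Section V treats special cases, and Section VI concludes.

## II. Preliminaries, Existing Results and Related Work

### A. Preliminaries and Existing Results

Let $\theta$ be the vector of the $N$ free entries of $[A\ B]$. Some arguments allow $\theta\in\mathbb C^N$. Put
$$P(s)=[\,sI-A,\ -B\,].$$
Its rows are indexed by states and its columns by states and inputs. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\mathbb D$ for the open unit disc. Integrals over $\mathbb D$ use area measure. The letters $c$ and $M$ denote positive constants that may change from line to line. They never depend on $\theta$ or $s$.

The *surplus* of a pattern is the minimum, over nonempty sets of rows, of the number of columns they meet minus the number of rows. The surplus of $[\bar A\ \bar B]$ is $\sigma$, and it becomes $\gamma$ when the diagonal of $\bar A$ is made free. For $r\ge0$, Hall's theorem gives:

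> **(H)** A pattern has surplus at least $r$ if and only if, for each row $v$, the pattern with $r+1$ copies of row $v$ has a matching that covers all rows.

**Lemma 1.** *Let $v$ be a state and $0\le r\le\gamma$. There are a set $T$ of $r$ columns in which row $v$ is free, and an $n\times n$ submatrix of $P$ that avoids $T$ and has a perfect matching of free or diagonal positions. If $r\le\sigma$, the matching can be chosen to use free positions only.*

*Proof.* Apply (H) to the pattern with its diagonal made free. At least $r$ of the $r+1$ columns matched to copies of $v$ differ from column $v$. Take $r$ of these as $T$, and let the other $n$ matched columns form the submatrix. If $r\le\sigma$, apply the same argument to the original pattern. ∎

We use four published results.

**Proposition 1** (Skoda [15, Théorème 1], in one variable). *Let $g$ be a holomorphic row vector on $\mathbb D$ with at least two entries, and let $\varepsilon>0$. If $\int_{\mathbb D}|g|^{-4-\varepsilon}<\infty$, there is a holomorphic column vector $h$ with $gh=1$ and*
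$$\int_{\mathbb D}|h|^2|g|^{-2-\varepsilon}\le\Big(1+\frac2\varepsilon\Big)\int_{\mathbb D}|g|^{-4-\varepsilon}.$$

**Proposition 2** (Hironaka; see [16, Ch. 3]). *Given two nonzero ideals of $\mathbb R[\theta_1,\dots,\theta_N]$, there are a smooth variety $Y$ and a projective birational morphism $\varphi:Y\to\mathbb A^N$, both defined over $\mathbb R$, with the following property. Near each real point of $Y$ there are real coordinates in which each pulled-back ideal is generated by a monomial, and the Jacobian determinant of $\varphi$ is a unit times a monomial.*

**Proposition 3** (Wolsey [18]). *Let $f$ be an integer-valued, nondecreasing, submodular set function that no single element increases by more than $D$. Repeatedly adding an element of least cost per unit increase reaches the maximum of $f$ at a cost within a factor $1+\ln D$ of the least possible.*

**Proposition 4** (Dinur and Steurer [19]). *For every $\varepsilon>0$, it is NP-hard to approximate set cover on $n$ elements within $(1-\varepsilon)\ln n$.*

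### B. Related Work

Minimum cost selection of inputs, outputs and feedback links in structured systems is studied in [1], [4], [5], and selection that tolerates actuator failures in [6]. These papers require a generic rank property. The condition $\kappa\ge k$ is stronger than tolerance of $k-1$ input failures, because it also counts bottlenecks inside the network.

The gap between structural controllability and affordable control is well documented. Pasqualetti, Zampieri and Bullo [7] proved exponential lower bounds on the energy when there are few inputs, and Yan et al. [8] studied how the energy falls as inputs are added. Chen, Wang, Wang and Lai [9] observed numerically that minimum driver sets produce an energy distribution with power-law exponent close to $3/2$. They explained this by a model of control chains and proposed adding inputs.

Rigorous results for random systems include controllability of Wigner-type matrices [10], Gramian spectra of random networks [11], and the observability radius of randomly weighted lines and stars [12]. The closest precedents for Theorem 2 are the block Krylov bounds of Peng and Vempala [13] and Nie [14]. They treat a fixed symmetric $A$ with separated eigenvalues and a Gaussian $B$ with random support. Theorem 2 allows prescribed directed patterns for both matrices. We know of no earlier graph characterization of finite expected effort.

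Several ideas in the proofs are borrowed. Isolating one row is standard in the study of least singular values [20]. Integrating negative fractional powers one parameter at a time follows Aizenman and Molchanov [21]. Lemma 3 uses Blaschke–Potapov factors [22]. Lemma 7 adapts the comparison of real and complex log canonical thresholds [17] to a quotient. Greedy covering of summed connectivity requirements is known from source location [23]. The new step is Lemmas 3–5, which reduce the Gramian to a single minor of $P(s)$. That minor is affine in each parameter, so a matching controls it.

The contributions are:

- exact graph conditions for finite expected effort and, in self-damped systems, for finite expected energy;
- a smoothed energy bound for every pattern with $\sigma\ge4$;
- an asymptotically optimal approximation for the corresponding selection problems.

## III. Bounding the Control Effort of a Random Realization

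We split the analysis into four sub-problems:

- finding many realizations of large effort;
- bounding the energy of one realization by an integral over frequencies;
- averaging that integral over the parameters;
- passing from complex to real parameters, and from $G$ to $H$.

### A. Realizations of Large Effort

**Lemma 2.** *Let $\kappa\ge1$. There is a nonempty smooth submanifold $\mathcal M\subset\mathbb R^N$ of codimension $\kappa$ such that, at each of its points, $w^TP(\lambda)=0$ for some real unit vector $w$ and some $\lambda\in\{0\}\cup(2,\infty)$. If $\kappa=\sigma$, we can take $\lambda>2$ throughout.*

*Proof.* Here $\sigma\ge0$ and $\kappa\in\{\sigma,\sigma+1\}$. If $\kappa=\sigma+1$, choose $S$ attaining $\sigma$. If $\kappa=\sigma$, then $\gamma=\sigma$, and we choose $S$ attaining $\gamma$. In that case
$$\sigma\le|\mathcal N(S)|-|S|\le|\mathcal N(S)\setminus S|=\sigma,$$
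so $S$ attains $\sigma$ and $S\subseteq\mathcal N(S)$.

Pick $v\in S$. By (H), we can match $v$ to a set $T$ of $\sigma+1$ columns and $S\setminus\{v\}$ to a disjoint set $U$. Counting gives $T\cup U=\mathcal N(S)$. Write $\theta=(\theta_T,\theta')$, where $\theta_T$ consists of the entries of row $v$ in the columns $T$.

The block of $P(\lambda)$ with rows $S\setminus\{v\}$ and columns $U$ is invertible at $\lambda=0$ for generic $\theta'$. Wherever it is invertible, there is a unique vector $w(\lambda,\theta')$ supported on $S$ with $w_v=1$ for which $w^TP(\lambda)$ vanishes on $U$. On $T$, this row vector equals
$$\phi(\lambda,\theta')-\theta_T$$
for a real rational map $\phi$. Outside $\mathcal N(S)$ it vanishes if $\lambda=0$ or $S\subseteq\mathcal N(S)$.

If $\kappa=\sigma+1$, let $\mathcal M$ be the graph $\theta_T=\phi(0,\theta')$.

If $\kappa=\sigma$, fix a generic $\theta'$. The map $\phi(\cdot,\theta')$ is not constant, since otherwise setting $\theta_T$ equal to that constant would give $A$ infinitely many eigenvalues. Choose a real $\lambda_0>2$ at which the block is invertible and $\partial_\lambda\phi\neq0$. Near this point, $(\lambda,\theta')\mapsto(\phi(\lambda,\theta'),\theta')$ is an embedding of codimension $\sigma$. Let $\mathcal M$ be its image. In both cases, normalize $w$. ∎

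### B. From Energy to a Frequency Integral

Put $\rho=1/(4n)$, and call $\theta\in\mathbb C^N$ *small* if $|\theta|\le\rho$. Assume $m\ge1$. We first construct a bounded family of solutions to all the state equations but one.

**Lemma 3.** *Fix a state $v$, and suppose that the other rows of $[A\ B]$ together have Frobenius norm at most $\rho$. There is an $(n+m)\times(m+1)$ matrix $Q(s)$, holomorphic for $|s|<4$ and depending measurably on those rows only, with the following properties. Here $g_v=e_v^TPQ$.*

*a) $PQ=e_vg_v$.*

*b) For $|s|\le1$, each row of $Q(s)$ has norm at most $1$, and $\|Q(s)\|\le\sqrt2$. For $|s|\le2$, $\|Q(s)\|\le5^n$.*

*c) Let $U$ be any set of $m$ columns of $P$, let $Q_U$ be the corresponding rows of $Q$, and let $\Delta$ be the $n\times n$ minor of $P$ on the other columns. Then*
$$\left|\det\begin{bmatrix}g_v(s)\\Q_U(s)\end{bmatrix}\right|\ge\frac12|\Delta(s)|\qquad(|s|\le1).$$

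*Proof.* Group column $v$ with the input columns. The rows of $P$ other than $v$ then form $[sI-A',\,-B']$, where $B'$ has $m+1$ columns. We construct
$$Q=\begin{bmatrix}X\\\Theta\end{bmatrix}\qquad\text{with}\qquad(sI-A')X=B'\Theta,$$
which gives a).

For the construction, make $A'$ lower triangular by a unitary change of basis, with diagonal $\lambda_1,\dots,\lambda_{n-1}$. Start with $\Theta=I$. Suppose rows $X_1,\dots,X_{j-1}$ satisfy the first $j-1$ equations, and put
$$\nu=\sum_{i<j}A'_{ji}X_i+B'_j\Theta .$$
Choose an orthogonal projection $\Pi$ of rank one with $\nu(\lambda_j)(I-\Pi)=0$, and set
$$\Phi=I-\Pi+b_j\Pi,\qquad b_j(s)=\frac{s-\lambda_j}{1-\overline{\lambda_j}s}.$$
Then $X_j=\nu\Phi/(s-\lambda_j)$ is holomorphic for $|s|<4$. After multiplying $X_1,\dots,X_{j-1}$ and $\Theta$ on the right by $\Phi$, the first $j$ equations hold. At the end, undo the change of basis. All choices can be made measurably, and $\det\Theta=\prod_jb_j$.

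On $|s|=1$ the matrix $\Theta$ is unitary and $\|X\|\le\rho/(1-\rho)\le1$. On $|s|=2$ we have $|b_j|\le5$ and $\|X\|\le\|\Theta\|\le5^{n-1}$. The maximum principle gives b).

For c), append to $P$ the $m$ unit rows indexed by $U$. The resulting square matrix has determinant $\pm\Delta$. Its Schur complement with respect to $sI-A'$, multiplied on the right by $\Theta$, is the matrix in c). Away from the $\lambda_j$, the determinant in c) therefore has modulus
$$\frac{|\Delta|\,|\det\Theta|}{|\det(sI-A')|}=\frac{|\Delta|}{\prod_j|1-\overline{\lambda_j}s|}\ge\frac{|\Delta|}{(1+\rho)^n}\ge\frac{|\Delta|}2 .$$
Continuity covers the remaining points. ∎

For small $\theta$, part b) and part c) with $U$ the set of inputs give, by Hadamard's inequality,
$$\tfrac12|\det(sI-A)|\le|g_v(s)|\le2\qquad(|s|\le1).\tag{1}$$

**Lemma 4.** *There is an absolute constant $M$ such that, for small $\theta$ and $0<\varepsilon\le1$,*
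$$G^2\le\frac{Mn^2}{\varepsilon}\sum_v\int_{\mathbb D}|g_v|^{-4-\varepsilon}.$$

*Proof.* Assume the integrals are finite, and fix $v$. Proposition 1 and (1) give $h$ with $g_vh=1$ and
$$\int_{\mathbb D}|h|^2\le\frac{24}\varepsilon\int_{\mathbb D}|g_v|^{-4-\varepsilon}.$$
Split $Qh$ into its state part $x=\sum x_ks^k$ and input part $u=\sum u_ks^k$. Then $|u|^2\le2|h|^2$ and $(sI-A)x-Bu=e_v$. Multiply the coefficient of $s^k$ in this identity by $A^k$ and sum over $k$. The state terms telescope, and $A^{k+1}x_k\to0$ because $\|A\|\le1/4$. Hence
$$e_v=-\sum_{k\ge0}A^kBu_k .$$

Take a unit vector $w$, and put $z_k=w^*A^kB$ and $\mu^2=w^*Ww$. The non-leading coefficients of $\det(sI-A)$ have total modulus at most $(1+\rho)^n-1\le1/2$. By the Cayley–Hamilton theorem and induction, $|z_k|\le2^{-\lfloor k/n\rfloor}\mu$. Thus $\sum_k(k+1)|z_k|^2\le2n^2\mu^2$, and Cauchy–Schwarz gives
$$|w_v|^2\le2n^2\mu^2\sum_k\frac{|u_k|^2}{k+1}=\frac{2n^2\mu^2}{\pi}\int_{\mathbb D}|u|^2 .$$
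Sum over $v$, and choose $w$ with $\mu^2=\lambda_{\min}(W)$. ∎

### C. Averaging over the Parameters

**Lemma 5.** *Fix a state $v$, a point $s\in\mathbb D$ and $\tau>0$. Let the free entries be independent real or complex random variables with $\sup_{z\in\mathbb C}\mathbb E|\theta_e-z|^{-\tau}\le\beta$ for every $e$.*

*a) If $0\le r\le\sigma$, then*
$$\mathbb E\big[|g_v(s)|^{-\tau(r+1)}\mathbf 1_{\theta\text{ small}}\big]\le2^\tau\beta^{n+r}.$$

*b) If $0\le r\le\gamma$ and all entries have modulus at most $1$, the same expectation is at most $M|s|^{-\tau n}$.*

*Proof.* Take $T$ and the submatrix from Lemma 1, and let $\Delta$ be its determinant at $s$. Condition on all entries except the entries $\theta_1,\dots,\theta_r$ of row $v$ in the columns $T$. We may assume that the other rows satisfy the hypothesis of Lemma 3, since otherwise $\theta$ is not small. Both $Q$ and $\Delta$ are now fixed, and
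$$g_v(s)=f-\sum_{j=1}^r\theta_jQ_j,$$
where $Q_1,\dots,Q_r$ are the rows of $Q(s)$ indexed by $T$ and $f$ is a fixed row.

Suppose $\Delta\neq0$. Apply Gram–Schmidt to $Q_1,\dots,Q_r,f$, obtaining lengths $l_1,\dots,l_{r+1}$ and orthonormal directions. The remaining rows in Lemma 3c have norm at most $1$, so
$$l_1\cdots l_{r+1}\ge|\Delta|/2 .$$
Let $\xi_i$ be the coordinate of $g_v(s)$ in the $i$th direction. Then $|\xi_{r+1}|=l_{r+1}$. For $i\le r$, the coordinate $\xi_i$ equals $-l_i\theta_i$ plus a function of $\theta_{i+1},\dots,\theta_r$. Also $|g_v(s)|^{r+1}\ge\prod_i|\xi_i|$. Integrating over $\theta_1,\dots,\theta_r$ in this order bounds the conditional expectation by
$$\beta^r(l_1\cdots l_{r+1})^{-\tau}\le2^\tau\beta^r|\Delta|^{-\tau}.\tag{2}$$
The last bound holds trivially when $\Delta=0$.

The minor $\Delta$ is affine in each free entry, and $\mathbb E|a\theta_e+b|^{-\tau}\le\beta|a|^{-\tau}$. In case a), regard $\Delta$ as a polynomial in the $n$ matched entries. Their product has coefficient $\pm1$. Integrating them one at a time gives $\mathbb E|\Delta|^{-\tau}\le\beta^n$, and (2) proves a).

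In case b), we also have $\mathbb E|a\theta_e+b|^{-\tau}\le M|b|^{-\tau}$. This follows from the previous bound if $|b|\le2|a|$, and from $|a\theta_e+b|\ge|b|/2$ otherwise. By induction on the number of variables, $\mathbb E|\Delta|^{-\tau}\le M|\alpha|^{-\tau}$ for every coefficient $\alpha$ of $\Delta$ as a polynomial in $\theta$. The product of the matched off-diagonal entries has coefficient $\pm s^l$, where $l\le n$ is the number of matched diagonal positions. With (2), this proves b). ∎

**Lemma 6.** *Let the free entries be independent and uniform on the complex disc $|z|\le\rho/\sqrt N$.*

*a) If $\kappa\ge2$, then $\mathbb EG^{\sigma+1}<\infty$.*

*b) If $\sigma\ge1$, then $\mathbb EG^{2q}<\infty$ for all $0<q<1$.*

*Proof.* Now $\theta$ is always small, and Lemma 5 applies for every $\tau<2$. Write $g=g_v$.

*Part a) with $\sigma\ge2$.* Put $q=(\sigma+1)/2$, $q'=q/(q-1)$ and $\varepsilon=1/(2nq')$. Let $\chi=\det(sI-A)$, with roots $\lambda_j$. The arithmetic-geometric mean inequality gives
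$$\int_{\mathbb D}|\chi|^{-1/n}\le\frac1n\sum_j\int_{\mathbb D}|s-\lambda_j|^{-1}\le2\pi .$$
By (1), $|g|^{-4-\varepsilon}\le2|g|^{-4+\varepsilon}|\chi|^{-2\varepsilon}$. Hölder's inequality therefore gives
$$\Big(\int_{\mathbb D}|g|^{-4-\varepsilon}\Big)^q\le M\int_{\mathbb D}|g|^{-(4-\varepsilon)q}.$$
The right side has finite expectation by Lemma 5a with $r=\sigma$ and $\tau=2-\varepsilon/2$. Lemma 4 gives $\mathbb EG^{2q}<\infty$.

*Part a) with $\sigma=1$.* Here $\gamma\ge2$. Put $a=4-1/(2n)$. Lemma 5a with $r=1$ and Lemma 5b with $r=2$ give
$$\mathbb E|g(s)|^{-a}\le M,\qquad \mathbb E|g(s)|^{-5}\le M|s|^{-5n/3}.$$
Define $\varepsilon\in(0,1]$ by $4+\varepsilon=(1-1/n)a+5/n$. By Hölder's inequality, $\mathbb E|g(s)|^{-4-\varepsilon}\le M|s|^{-5/3}$. This is integrable over $\mathbb D$, so Lemma 4 gives $\mathbb EG^2<\infty$.

*Part b).* For $0<\varepsilon\le1$, the integral $I=\int_{\mathbb D}|g|^{-4+\varepsilon}$ has finite expectation by Lemma 5a with $r=1$. By Lemma 3b and Cauchy's estimate, $g$ is Lipschitz on $\overline{\mathbb D}$ with a constant independent of $\theta$. So if $I$ is finite, $\mu=\min_{\overline{\mathbb D}}|g|$ is positive, and $|g|\le2\mu$ on a set of area at least $c\mu^2$. Hence $I\ge c\mu^{-2+\varepsilon}$, and
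$$\int_{\mathbb D}|g|^{-4-\varepsilon}\le\mu^{-2\varepsilon}I\le M\,I^{(2+\varepsilon)/(2-\varepsilon)} .$$
Lemma 4 proves the claim for $q=(2-\varepsilon)/(2+\varepsilon)$, which tends to $1$ as $\varepsilon\to0$. ∎

### D. Real Parameters and Pole Placement

**Lemma 7.** *If $G^{2q}$ is integrable near $0$ in $\mathbb C^N$, then $\mathbb E[(1+|\theta|)^aG^q]<\infty$ for every $a\ge0$ and every random realization.*

*Proof.* We have $G^2\le\operatorname{tr}W^{-1}\le nG^2$. By the Cauchy–Binet formula, $\operatorname{tr}W^{-1}=|f|^2/|h|^2$, where $f$ and $h$ list the minors of orders $n-1$ and $n$ of $[B,AB,\dots,A^{n-1}B]$. These minors are real polynomials in $\theta$, and they generate two nonzero ideals.

Apply Proposition 2 to these ideals. Near a real point above $0$, up to factors bounded above and below,
$$G\circ\varphi\asymp\prod_i|y_i|^{a_i},\qquad|\det D\varphi|\asymp\prod_i|y_i|^{k_i},$$
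with integers $a_i,k_i$. This holds for both real and complex $y$. The map $\varphi$ is one-to-one outside a null set, so the hypothesis makes $\prod_i|y_i|^{2(qa_i+k_i)}$ integrable over a complex polydisc. Thus $qa_i+k_i>-1$ for all $i$. This is also the condition for $\prod_i|y_i|^{qa_i+k_i}$ to be integrable over a real cube.

Since $\varphi$ is proper, finitely many such cubes cover the real preimage of a neighbourhood of $0$. Almost every real $\theta$ has a real preimage. Therefore $G^q$ is integrable near $0$ in $\mathbb R^N$.

For $t\ge1$, replacing $\theta$ by $t\theta$ multiplies each term of $W$ by a number at least $1$. Hence
$$G(t\theta)\le G(\theta).\tag{3}$$
It follows that $\int_{|\theta|\le t}G^q\,d\theta\le Mt^N$ for $t\ge1$. The Gaussian density decays faster than every power of $|\theta|$, which finishes the proof. ∎

**Lemma 8.** *There are constants $M,a$, depending only on $n$, $m$ and $\psi$, such that $H\le M(1+|\theta|)^aG$ for all real $\theta$.*

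*Proof.* Assume $(A,B)$ is controllable, and put $\tilde A=W^{-1/2}AW^{1/2}$ and $\tilde B=W^{-1/2}B$. A feedback $\tilde F$ for this pair gives the feedback $F=\tilde FW^{-1/2}$ for $(A,B)$, with a similar closed-loop matrix. Hence
$$H(A,B)\le\max\{1,\|W\|^{1/2}\}\;G\;H(\tilde A,\tilde B).$$
The new pair has Gramian $I$, so its controllability matrix $\mathcal R$ has orthonormal rows. By Cayley–Hamilton, $\tilde A=\mathcal R(\Gamma\otimes I_m)\mathcal R^T$, where $\Gamma$ is a companion matrix of $\det(sI-A)$. Thus $\|\tilde A\|\le M(1+|\theta|)^n$.

Let $\mathcal X_t$ be the compact set of real pairs with Gramian $I$ and state matrix of norm at most $t$. It remains to show that $\sup_{\mathcal X_t}H$ grows at most polynomially in $t$.

The function $H$ is locally bounded on controllable pairs. Indeed, Heymann's lemma [24] gives $F_0$ and $b$ with $(A+BF_0,Bb)$ controllable. The same choice works nearby, and Ackermann's formula gives a feedback that assigns $\psi$ and depends continuously on the pair. So the supremum is finite.

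The sum defining $H^2$ is the trace of the solution of a Lyapunov equation. Therefore $H$ is semialgebraic, and so is the nondecreasing function $t\mapsto\sup_{\mathcal X_t}H$. A finite semialgebraic function of one variable has at most polynomial growth [25, §2.6]. ∎

## IV. Approximating Input-Output Selection for Finite Expected Effort

We first prove the graph characterization and the energy bound, and then turn to selection.

*Proof of Theorem 1.* Part ii) follows from Lemmas 6a, 7 and 8.

For i), let $\kappa\ge1$. Take a compact piece of the manifold $\mathcal M$ of Lemma 2 with nonempty relative interior. For $0<\delta\le1$, its $\delta$-neighbourhood has probability at least $c\delta^\kappa$. In this neighbourhood $\theta$ is bounded, and
$$|w^TP(\lambda)|\le\delta\tag{4}$$
for a real unit vector $w$ and a bounded $\lambda\in\{0\}\cup(2,\infty)$. Induction gives $|w^TA^kB|\le M\delta$ for $k<n$, so $G\ge c/\delta$.

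Now let $F$ assign $\psi=\sum_k\psi_ks^k$. Run the closed loop from $x_0=w$, with $u_k=Fx_k$. By (4),
$$|w^Tx_{k+1}-\lambda w^Tx_k|\le\delta\,|(x_k,u_k)|.\tag{5}$$
Cayley–Hamilton gives $\sum_k\psi_kx_k=0$, and hence
$$|\psi(\lambda)|\le M\delta\max_{k<n}|(x_k,u_k)|.$$
Since $|\psi(\lambda)|\ge\min\{|\psi(0)|,1\}$, we obtain $H\ge c/\delta$. This proves the tail bound for both efforts.

If $\kappa\le0$, then $G=\infty$ by Lin's theorem, and either $\sigma<0$ or $\gamma=0$. If $\sigma<0$, then $0$ is an uncontrollable mode, so $\psi$ cannot be assigned. If $\gamma=0$ is attained at $S$, assigning $\psi$ requires $\det(sI-A_{SS})$ to divide $\psi$. This confines $\det A_{SS}$ to finitely many nonzero values. As $\det A_{SS}$ is either identically zero or a nonconstant polynomial, the event has probability zero.

Finally, $\kappa\ge2$ implies $\sigma\ge1$, and for self-damped systems $\sigma=\gamma=\kappa$. The two equivalences follow. ∎

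*Proof of Theorem 2.* All constants in this proof are absolute. Let $t\ge1$ and $R=4nt$. If $|\theta|\le t$, then $\theta/R$ is small, and $G(\theta)\le G(\theta/R)$ by (3).

Put $\tau=4.8/(\sigma+1)\le0.96$. The entries of $\theta/R$ are real Gaussians with standard deviation at least $\eta/R$. They satisfy the hypothesis of Lemma 5 with $\beta=(MR/\eta)^\tau$. This follows by scaling for $\tau=0.96$, and by Jensen's inequality for smaller $\tau$.

Apply Lemma 4 to $\theta/R$ with $\varepsilon=1/2$, and raise it to the power $16/15$. Jensen's inequality turns the exponent $4.5$ into $4.8$. Lemma 5a with $r=\sigma$ then gives
$$\mathbb E\big[G^{32/15}\mathbf 1_{|\theta|\le t}\big]\le Mn^4(MR/\eta)^{4.8(n+\sigma)/(\sigma+1)}\le(dt/\eta)^L,$$
where $L=M(1+n/\sigma)$.

Since $N\le d^2$, Gaussian concentration gives $\mathbb P(|\theta|>2d+x)\le e^{-x^2/2}$. Split the parameter space at the radii $2d+j\le3dj$, $j\ge1$, and apply Hölder's inequality on each piece:
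$$\mathbb EG^2\le\sum_{j\ge1}(3d^2j/\eta)^Le^{-(j-1)^2/32}\le(Md^2L/\eta)^L .$$
As $L\le Md$, the upper bound follows.

For the lower bound, note that $m\ge\sigma\ge4$. By Markov's inequality, $|\theta|\le2d\eta\le\sqrt\eta\le1/2$ with probability at least $3/4$. Put $\nu=\lceil n/m\rceil$. Since $(\nu-1)m<n$, some unit vector $w$ satisfies $w^TA^kB=0$ for all $k<\nu-1$. On the event above,
$$w^TWw\le\sum_{k\ge\nu-1}\eta^{k+1}\le\tfrac43\eta^\nu .$$
Hence $\mathbb EG^2\ge\frac9{16}\eta^{-\nu}$. ∎

For selection, fix $k\ge1$. For a state $v$ and a set $\mathcal I$ of inputs, define two matching numbers.

- $r_v(\mathcal I)$ is the size of a maximum matching of $[\bar A\ \bar B_{\mathcal I}]$ with $k$ copies of row $v$.
- $r'_v(\mathcal I)$ is defined in the same way, with the diagonal of $\bar A$ made free and with $k+1$ copies of row $v$.

Put $f(\mathcal I)=\sum_v\big(r_v(\mathcal I)+r'_v(\mathcal I)\big)$. By (H),
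$$\kappa(\bar A,\bar B_{\mathcal I})\ge k\iff f(\mathcal I)=n(2n+2k-1).\tag{6}$$

> **Algorithm 1.** Selecting inputs and outputs with $\kappa\ge k$
>
> **Input:** $(\bar A,\bar B,\bar C)$, costs $p_u,p_y$, and $k\ge1$ such that $(\bar A,\bar B)$ and $(\bar A^T,\bar C^T)$ both have $\kappa\ge k$.
> **Output:** a selection $(\mathcal I_a,\mathcal J_a)$.
>
> 1. Set $\mathcal I_a\leftarrow\emptyset$.
> 2. While $f(\mathcal I_a)<n(2n+2k-1)$, add an input $i$ that minimizes $p_u(i)/\big(f(\mathcal I_a\cup\{i\})-f(\mathcal I_a)\big)$ among those with positive denominator.
> 3. Obtain $\mathcal J_a$ by applying Steps 1–2 to $(\bar A^T,\bar C^T,p_y)$.

*Proof of Theorem 3.* By Theorem 1, $(\mathcal I,\mathcal J)\in\mathcal K_q$ exactly when both $(\bar A,\bar B_{\mathcal I})$ and $(\bar A^T,\bar C_{\mathcal J}^T)$ have $\kappa\ge q+1$. So the output is feasible by (6), and the optimum is the sum of an input optimum and an output optimum.

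Each $r_v$ and $r'_v$ is the rank function of a transversal matroid, evaluated on the state columns together with $\mathcal I$. Thus $f$ is nondecreasing and submodular, and one input increases it by at most $2n$. Proposition 3, applied to each side, gives the ratio $1+\ln2n$. The algorithm computes $O(n(m^2+p^2))$ maximum matchings in graphs with $O(n+m+p)$ vertices.

For hardness, we pad the set cover reduction of [1]. Given an instance on $n$ elements, let $\bar A$ be diagonal with all diagonal positions free. Each set becomes an input of cost $1$ acting on its elements. Add $q$ inputs acting on all states and $q+1$ outputs sensing all states, all of cost $0$. We may assume that these are selected. Then $\gamma\ge q+1$ holds on the output side, and it holds on the input side exactly when the chosen sets form a cover. Proposition 4 applies. ∎

The same analysis applies to every $k$. Algorithm 1 finds a selection with $\kappa\ge k$ on both sides, within a factor $1+\ln2n$ of the cheapest such selection. For $k\ge5$, Theorem 2 applies to it with $\sigma\ge k-1$.

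## V. Special Cases

### A. Minimum Cost Selections for Generic Pole Placement

**Corollary 1.** *Let all costs be positive, and let $(\mathcal I,\mathcal J)$ be a cheapest selection that permits generic pole placement with complete feedback, as in [1]. Then $\mathbb EG=\mathbb EH=\infty$ for both $(A,B_{\mathcal I})$ and $(A^T,C_{\mathcal J}^T)$. If the system is self-damped, both pairs satisfy*
$$\mathbb P(G^2>t)=t^{-1/2+o(1)}\qquad(t\to\infty).$$

*Proof.* Removing an input lowers $\kappa$ by at most one. If $\kappa\ge2$, the selection could therefore be made cheaper. So $\kappa=1$, and the same holds for the outputs. Theorem 1i gives the infinite expectations and the lower tail bound. In the self-damped case $\sigma=1$, so Lemmas 6b and 7 give $\mathbb EG^q<\infty$ for all $q<1$. Markov's inequality gives the upper tail bound. ∎

A tail $t^{-1/2}$ corresponds to the density exponent $3/2$ observed in [9], although that paper uses a different ensemble.

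### B. Optimal Regulation and Filtering

Define $V$ like $H$, with the infimum over all stabilizing $F$. Then $V^2$ is the optimal linear quadratic regulator cost with identity weights and identity initial covariance.

**Corollary 2.** *For a random realization of a self-damped system, $\mathbb EV^2<\infty$ if and only if $\gamma\ge3$.*

*Proof.* Sufficiency follows from $V\le H$. If $\gamma=0$, there is an unstable uncontrollable mode with positive probability. If $\gamma\ge1$, then $\kappa=\sigma$, so (4) holds with $\lambda>2$. For a stabilizing feedback and $x_0=w$,
$$1=-\sum_{k\ge0}\lambda^{-k-1}\big(w^Tx_{k+1}-\lambda w^Tx_k\big).$$
By (5), $V\ge1/\delta$ on a set of probability at least $c\delta^\gamma$. Hence $\mathbb EV^2=\infty$ for $\gamma\le2$. ∎

By duality, consider the steady-state Kalman predictor of a self-damped system with identity noise covariances. Its error variance has finite expectation exactly when every state has three otherwise disjoint paths to distinct outputs.

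### C. Driver Nodes with Unit Gains

In network control, only $A$ is usually uncertain, and each input acts on its own driver state with gain $1$.

**Corollary 3.** *Let $A$ be a random realization of a self-damped pattern, and let $B$ consist of the unit columns of a nonempty proper subset of the states. Then $\mathbb EG^2<\infty$ if and only if every other state is the end of three otherwise disjoint paths from distinct drivers.*

*Proof.* Split the state into its driver part $x^{(1)}$ and the remainder $x^{(2)}$, of dimension $n'<n$. Put $G'=G(A_{22},A_{21})$.

The input can make $x^{(1)}$ follow any sequence at times $1,\dots,n$. Use times $n-n',\dots,n-1$ to steer $x^{(2)}$, and time $n$ to set $x^{(1)}$. This gives $G\le M(1+\|A\|)^a(1+G')$ for some $a$.

Conversely, a control for the full system produces a sequence $x^{(1)}$ that steers $x^{(2)}$ in $n$ steps. Cayley–Hamilton shortens it to $n'$ steps, so $G'\le M(1+\|A\|)^aG$.

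Apply Theorem 1 to $(A_{22},A_{21})$. The polynomial factors are absorbed by Lemma 7 in the upper bound, and the lower bound uses only a bounded set of parameters. ∎

### D. Continuous-Time Systems

Let $W_c=\int_0^1e^{At}BB^Te^{A^Tt}\,dt$ and $G_c=\lambda_{\min}(W_c)^{-1/2}$.

**Corollary 4.** *Theorem 1 also holds for $Z=G_c$.*

*Proof.* Put $z(t)=w^Te^{At}B$ and $R=1+\|A\|$. The function $\tilde z(t)=z(t/R)$ solves a linear differential equation of order $n$ whose characteristic roots lie in $\overline{\mathbb D}$. By compactness,
$$\sum_{k<n}|\tilde z^{(k)}(0)|^2\le M\int_0^1|\tilde z|^2 .$$
Hence $G_c^2\le MR^{2n-1}G^2$, and Lemmas 6a and 7 give part ii).

Under (4), $|z(0)|\le\delta$ and $|z'-\lambda z|\le M\delta$ on $[0,1]$. So $G_c\ge c/\delta$, which gives the tail bound. If $\kappa\le0$, then $W_c$ is singular. ∎

## VI. Conclusion

For independent Gaussian weights, the graph number $\kappa$ extends Lin's criterion from controllability to the expected effort of control. Generic controllability is $\kappa\ge1$, and finite expected effort is $\kappa\ge2$. For self-damped systems, finite expected energy is $\kappa\ge3$. The stronger requirements admit a $(1+\ln2n)$-approximation, so they cost nothing in the order of approximation compared with generic pole placement.

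Two questions remain open. The first is whether, for self-damped systems, $\mathbb EG^q<\infty$ for every $q<\gamma$. The second is whether the expected energy is finite when $\sigma=2$ and $\gamma\ge3$.
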